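# Beyond submodularity: linear inequalities for the real rank and Schatten criteria of Netflow deployment are undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouhtou, Gaubert and Sagnol score a set $S$ of monitored interfaces by $\varphi_p(S)=\operatorname{trace}(M_0+\sum_{k\in S}M_k)^p$, where the $M_k$ are real positive semidefinite matrices and $p=0$ stands for the rank. Their approximation guarantees rest on linear inequalities between the values of $\varphi_p$: monotonicity and submodularity. We ask how far this list can be extended when the matrices are arbitrary and of any size.

For every rational $p\in[0,1)$, we show that no algorithm decides whether a given linear inequality always holds. None can even distinguish a valid inequality from one that fails by a prescribed factor. In particular, unconditional linear rank inequalities are undecidable in characteristic zero. We also show that approximating $\varphi_p$ on $s$ interfaces within a constant factor, by a weighted sum of criteria of the same kind, requires matrices whose size exceeds any computable function of $s$ infinitely often.

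The proofs are reductions from MIP\* = RE when $p>0$, and from its recent version for linear systems when $p=0$. The main new tool converts matrix identities that hold up to a small rank into identities between orthogonal matrices that hold up to a small Frobenius norm.

**Keywords:** Netflow deployment, Experimental design, Submodularity, Linear rank inequalities, Undecidability.

## 1. INTRODUCTION

### 1.1 Background

An operator who wants to estimate the $m$ flows of a network can activate Netflow on some of its $s$ interfaces. Interface $k$ then reports linear combinations of the flows, described by an observation matrix $A^{(k)}$. In the model of [3], it adds $M_k={A^{(k)}}^TA^{(k)}$ to the information matrix $M_0$ of the link counts. A deployment $S\subseteq[s]$ has the value

$$\varphi_p(S)=\operatorname{trace}\Big(M_0+\sum_{k\in S}M_k\Big)^p,\qquad 0\le p\le1, \tag{1}$$

with the convention $\operatorname{trace}M^0=\operatorname{rank}M$.

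The central structural result of [3] is that $\varphi_p$ is nondecreasing and submodular, whatever the observation matrices. This gives the factor $1-1/e$ for the greedy maximization of $\varphi_p$ with unit costs.

### 1.2 Improving on submodularity

There are two natural ways to go further. The first is to find the other linear inequalities that $\varphi_p$ always satisfies, since each could sharpen the analysis of an algorithm. The second concerns the most expensive step in [3], the diagonalization of $m\times m$ matrices. When $s$ is much smaller than $m$, one would like an approximate model whose matrices have a size controlled by $s$.

Both tasks are feasible for diagonal matrices, which are the ones used in the hardness proof of [3]. The criterion is then a sum of criteria with $m=1$. We show that neither task has an effective solution for general observation matrices, for any rational $p\in[0,1)$. As in the hardness proof of [3], the observation matrices are not required to come from a routing.

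Section 2 states the results and the two theorems on nonlocal games from which they are derived. Section 3, the main part of the work, treats the rank. Section 4 treats $0<p<1$, and Section 5 amplifies the gaps and completes the proofs.

### 1.3 Related Work

Sagnol [20] extended the submodularity theorem to the trace of any function whose derivative is operator antitone.

Ingleton [9] found an inequality for the ranks of four subspaces that does not follow from submodularity. Dougherty, Freiling and Zeger [5] gave the complete list for five subspaces. Kinser [12] showed that new inequalities appear for every larger number.

Kühne and Yashfe [13, 14] obtained the results closest to ours. They proved that it is undecidable whether a matroid can be represented by subspaces, exactly or in the limit. Hence *conditional* rank inequalities, which are required only when certain equalities hold, are undecidable. Conditional entropy inequalities are undecidable as well, by [14] and by Li [15]. Removing the conditions requires a computable lower bound on the error of every approximate representation. To our knowledge, the unconditional problem had remained open.

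Acevedo, Blekherman, Debus and Riener [1] proved undecidability for polynomial inequalities in traces of integer powers. Our inequalities are linear and involve a single exponent.

Naor, Pisier and Schechtman [18] gave a polynomial lower bound for dimension reduction in the nuclear norm at constant distortion. Regev and Vidick [19] gave an exponential bound at inverse polynomial error, by extracting quantum measurements from conditions on norms. Section 4 follows their plan with different estimates.

The rank requires another idea, because it does not depend on an inner product. We construct one using the isotropic position of Barthe [2], which Dvir and Hu [6] applied to subspace arrangements. We then use a spectral argument of Garland type, as in the fixed point theorems of Żuk [22] and of Izeki and Nayatani [10]. Our use of elementary matrices is inspired by Ershov and Jaikin-Zapirain [7], and our triangles of low-rank matrices resemble those of Golowich [8]. The new point is that the argument can be run with bounded matrices, so that it tolerates errors of small rank and arbitrary norm.

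## 2. NONLOCAL GAMES BACKGROUND AND PROBLEM STATEMENT

An *instance* of order $m$ is a tuple $(M_0,\dots,M_s)$ of real positive semidefinite $m\times m$ matrices. It is *pure* if $M_0=0$. A *form* is an expression $L=\sum_{S\subseteq[s]}l_S\,\varphi_p(S)$. It is *positive* if the $l_S$ are nonnegative rationals.

THEOREM 2.1. (UNDECIDABILITY) *Fix a rational $p\in[0,1)$ and $K\ge1$. No algorithm, given $s$ and positive forms $L$ and $R$, distinguishes between the following cases:*

- *$L\le R$ for every instance, of every order;*
- *$L>KR$ for some pure instance.*

Thus no sound proof system with mechanically checkable proofs derives all the valid inequalities. Otherwise one could search for a proof and for a counterexample in parallel.

**Definition** A *$K$-surrogate of block size $D$* for an instance is a set function $g$ such that $\varphi_p(S)\le g(S)\le K\varphi_p(S)$ for all $S$, and which is a nonnegative linear combination of criteria (1) of instances of order at most $D$. The number of terms is unrestricted.

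THEOREM 2.2. (NO REDUCTION OF THE ORDER) *Fix a rational $p\in[0,1)$. Let $D$ and $K$ be computable functions with positive integer values, with $K(s)=s^{o(1)}$. For infinitely many $s$, some pure instance with $s$ interfaces has no $K(s)$-surrogate of block size $D(s)$.*

Some restriction on $K$ is necessary: $\operatorname{trace}M_0^p+\sum_{k\in S}\operatorname{trace}M_k^p$ is always an $(s+1)$-surrogate of block size 1.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. The letter $C$ denotes a constant that may change from line to line. It is always *computable from the finite input of the construction, and independent of the matrices and of their size*.

In a nonlocal game, two players receive random questions $x,y$ and return answers $a,b$, which a referee accepts or rejects. We take their question sets to be disjoint. A strategy consists of a unit vector $u\in\mathbb C^d\otimes\mathbb C^d$ and, for each question $x$, positive semidefinite matrices $E_{xa}$ with $\sum_aE_{xa}=I$. The answers $(a,b)$ have probability $u^*(E_{xa}\otimes E_{yb})u$. The *value* of the game is the supremum of the acceptance probability.

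We say that $(x,a)$ and $(y,b)$ *conflict* if $(x,y)$ can be asked and $(a,b)$ is then rejected, or if $x=y$ and $a\ne b$.

THEOREM 2.3. (JI, NATARAJAN, VIDICK, WRIGHT AND YUEN [11]) *From a Turing machine one can compute a game with the following properties. If the machine halts, there are orthogonal projections $P_{xa}$ on a nonzero finite-dimensional space such that $\sum_aP_{xa}=I$ for all $x$, and $P_{xa}P_{yb}=0$ for all conflicts. Otherwise, the value is at most $1/2$.*

In the game of a linear system over $\mathbb F_2$, the players assign values to the variables in their questions. The referee checks the equations asked and the agreement on shared variables. Our results for $p=0$ rely on the following theorem from a recent preprint.

THEOREM 2.4. (LIN-MIP\* = RE [16]) *From a Turing machine one can compute a linear system over $\mathbb F_2$, with three variables per equation, whose game has a perfect finite-dimensional strategy if the machine halts, and value at most $0.9135$ otherwise.*

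For a system with $v$ variables, consider the following relations, where $x_a+x_b+x_c=\beta$ ranges over the equations, written in every order:

$$X_a^2=1,\qquad (X_aX_b)^2=1,\qquad X_aX_bX_c=(-1)^\beta. \tag{2}$$

We assume that every variable occurs in an equation. The next translation is standard; see [4, 21].

COROLLARY 2.5. *There is an absolute constant $\varepsilon_0>0$ such that the system of Theorem 2.4 has the following properties.*

*(i) If the machine halts, some finite group $G$ has elements $g_1,\dots,g_v$ and a central element $J$ of order 2 that satisfy (2), with $J$ in place of $-1$.*

*(ii) Otherwise, any real orthogonal $d\times d$ matrices violate one of the relations (2) by at least $\varepsilon_0d$ in squared norm.*

PROOF. A perfect finite-dimensional strategy gives complex matrices that satisfy (2) exactly [4]. Together with $-I$, they generate a finitely generated linear group. Such a group is residually finite [17], so $-I$ survives in a finite quotient. This proves (i).

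Suppose that all the squared errors are at most $\varepsilon d$, with $d\ge1$. Replace $X_a$ by the sign of its symmetric part, with $\operatorname{sign}0=1$. This is a symmetric involution at distance at most $\|X_a^2-I\|$ from $X_a$. Let the players share a maximally entangled vector and measure their variables one after the other.

The probability of a pair of answers is then the normalized trace of a product of boundedly many projections $(I\pm X_a)/2$. For rejected answers, a bounded number of applications of (2) reduces this product to zero, each at a cost $O(\sqrt\varepsilon)$. The value is therefore $1-O(\sqrt\varepsilon)$, which proves (ii). $\square$

## 3. THE RANK CRITERION

We first illustrate the difficulty by an example. We then encode matrix relations by interfaces, and exhibit relations that force the existence of an almost invariant inner product.

### 3.1 Ranks do not control angles

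**Example** The matrices $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\begin{pmatrix}0&2\\1/2&0\end{pmatrix}$ are involutions. Their product has eigenvalues $2$ and $1/2$, so no inner product makes both of them orthogonal.

Even an exact solution of a system of relations may therefore be far from every orthogonal one. The rank gives still less, since an error of small rank may have an enormous norm. For both reasons, Corollary 2.5(ii) cannot be applied directly.

### 3.2 Encoding relations by interfaces

A *presentation* $\Pi$ is a finite set of generators together with finitely many relations $\omega=\pm1$, where $\omega$ is a word in the generators. We require the relation $g^2=1$ for every generator. The *rank defect* of a family $(U_g)$ of real $d\times d$ matrices is the largest rank of $\omega(U)\mp I$ over the relations.

The next lemma is a quantitative version of the von Staudt construction, which also underlies [13, 14].

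LEMMA 3.1. *From $\Pi$ one can compute $s$ and a form $\Delta$ in $\varphi_0$, with integer coefficients, such that:*

*(i) if $\Pi$ has an exact real solution with $d\ge1$, then $\Delta=0<\varphi_0([s])$ for some pure instance;*

*(ii) every pure instance yields matrices of some size $d\ge0$ with rank defect at most $C\Delta$, and $\varphi_0([s])\le C(d+\Delta)$.*

PROOF. For a pure instance, $\varphi_0(S)$ is the dimension of the sum of the ranges of the $M_k$, $k\in S$. We may thus regard the interfaces as arbitrary subspaces.

Introduce two more letters $o$ and $j$, intended for $I$ and $-I$. Replace each relation $\omega=-1$ by $j\omega=1$, and add $jj=1$ and the empty relation. Let $\ell\ge3$ bound the lengths of these words. A *padded relation* is a word $g_{\ell-1}\cdots g_0$ obtained from one of them by inserting letters $o$.

The interfaces are $B_i$ and $L_i^g$, for $i\in\mathbb Z/\ell\mathbb Z$ and every letter $g$. Let $\Delta$ be the sum of:

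- (a) $\dim(B_i+B_{i+1}+L_i^g)-\dim(B_{i+1}+L_i^g)$, for all $i,g$;
- (b) $\dim\big(B_i\cap\sum_kL_k^{g_k}\big)$, for all $i$ and all padded relations;
- (c) $\dim(B_0\cap B_1)$ and $\dim(L_0^o\cap L_0^j)$;
- (d) $\varphi_0([s])-\dim\sum_iB_i$.

Each term is the slack of a monotonicity or submodularity inequality. Hence $\Delta$ is a form, and it bounds each term.

For (i), extend the solution by $U_o=I$ and $U_j=-I$. Let $B_i$ be the $i$-th summand of $(\mathbb R^d)^\ell$. Let $L_i^g$ consist of the vectors with $x$ in position $i$, $-U_gx$ in position $i+1$, and zero elsewhere. The terms (a), (c) and (d) vanish. A vector of $\sum_kL_k^{g_k}$ has components $x_k-U_{g_{k-1}}x_{k-1}$. If all but one of them vanish, the relation forces the last to vanish too. So the terms (b) are zero.

For (ii), write $X\approx Y$ when $\operatorname{rank}(X-Y)\le C\Delta$. By (a), there are linear maps $A_i^g:B_i\to B_{i+1}$ such that $x-A_i^gx\in L_i^g$ on a subspace of $B_i$ of codimension at most $\Delta$.

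Let $Z$ be the composition of these maps along a padded relation, once around the cycle from $B_i$. By telescoping, $x-Zx\in B_i\cap\sum_kL_k^{g_k}$ on a subspace of codimension at most $\ell\Delta$. Hence $Z\approx I$ by (b).

For $0\le i\le\ell$, put $E_i=A_{i-1}^o\cdots A_0^o$ and $E_i'=A_{\ell-1}^o\cdots A_i^o$. The empty relation gives $E_iE_i'\approx I$ and $E_i'E_i\approx I$. With $d=\dim B_0$, we get $\dim B_i\le d+C\Delta$, and (d) gives the bound on $\varphi_0([s])$.

The endomorphisms $U_i^g=E_{i+1}'A_i^gE_i$ of $B_0$ satisfy $U_i^o\approx I$, and $U_{\ell-1}^{g_{\ell-1}}\cdots U_0^{g_0}\approx I$ for every padded relation. Since $\operatorname{rank}(I-XY)=\operatorname{rank}(I-YX)$, the relations $gg=1$ give $U_i^gU_k^g\approx I$ for all $i\ne k$. Using a third index $h$,

$$U_i^g\approx U_i^gU_h^gU_k^g\approx U_k^g .$$

The matrices $U_g=U_0^g$ therefore satisfy all the modified relations up to rank $C\Delta$.

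It remains to show that $U_j\approx-I$. On a subspace of codimension at most $2\Delta$ of $\ker(A_0^j-A_0^o)$, the map $x\mapsto x-A_0^ox$ takes its values in $L_0^o\cap L_0^j$. Its kernel lies in $B_0\cap B_1$. By (c), $\dim\ker(A_0^j-A_0^o)\le4\Delta$.

Now $U_j-I\approx E_1'(A_0^j-A_0^o)$ and $\dim\ker E_1'\le C\Delta$, so $\dim\ker(U_j-I)\le C\Delta$. Since $(U_j-I)(U_j+I)\approx0$, we conclude that $U_j\approx-I$. $\square$

### 3.3 Recovering an inner product

For a real square matrix $U$, we measure the failure of orthogonality by

$$\xi(U)=2(I+U^TU)^{-1}-I .$$

This matrix has operator norm at most 1, and

$$\operatorname{rank}\big(\xi(U)-\xi(U')\big)\le2\operatorname{rank}(U-U'). \tag{3}$$

Suppose that $U^2=I$, and let $P_\pm$ be the orthogonal projections on the two eigenspaces of $U$. Then

$$\xi(U)=P_++P_--I. \tag{4}$$

Indeed, the matrices $K_\pm=(I\pm U)/2$ satisfy $K_+^TK_++K_-^TK_-=(I+U^TU)/2$, $P_\pm K_\pm^T=P_\pm$ and $P_\pm K_\mp^T=0$. Thus $(P_++P_-)(I+U^TU)/2=K_++K_-=I$. In particular, $\operatorname{trace}\xi(U)=0$.

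Our first lemma is a form of the isotropic position [2].

LEMMA 3.2. *Given finitely many involutions of $\mathbb R^d$ and $\eta>0$, there is a basis in which the average $\bar\xi$ of the matrices $\xi(U)$ satisfies $\|\bar\xi\|^2\le\eta$.*

PROOF. For $H\succ0$, let

$$\Psi(H)=\mathbb E_U\log\det\frac{H+U^THU}2-\log\det H .$$

We have $\Psi\ge0$, because $\log\det$ is concave and $\det U=\pm1$. Choose $H$ within $\gamma$ of the infimum, and a basis in which $H=I$.

Put $T_U=I+\xi(U)$ and $T=\mathbb E_UT_U\succ0$. Then $UT_UU^T=T_U$ and $\operatorname{trace}T=d$. Bounding $\log\det$ by its tangent at $T_U^{-1}$ gives

$$\Psi(T^{-1})\le\Psi(I)+\mathbb E_U\operatorname{trace}(T_UT^{-1})-d+\log\det T=\Psi(I)+\log\det T .$$

The eigenvalues of $T$ therefore satisfy $\sum_i(t_i-1-\log t_i)\le\gamma$. They all tend to 1 as $\gamma\to0$. $\square$

The next lemma shows that the failures of orthogonality of commuting involutions cannot cancel. It requires no bound on their norms.

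LEMMA 3.3. *Let $U_1,U_2$ be commuting involutions, $U_3=U_1U_2$ and $\xi_i=\xi(U_i)$. Then $\langle\xi_1,\xi_2\rangle\ge0$, and*

$$\|\xi_1\|^2+\|\xi_2\|^2+\|\xi_3\|^2\le72\big(\langle\xi_1,\xi_2\rangle+\langle\xi_2,\xi_3\rangle+\langle\xi_3,\xi_1\rangle\big). \tag{5}$$

PROOF. Let $V_0,\dots,V_3$ be the joint eigenspaces, of dimensions $d_0,\dots,d_3$. Let $P_i$, $P_{ij}$ and $P_{ijk}$ be the orthogonal projections on $V_i$, $V_i+V_j$ and $V_i+V_j+V_k$. By (4), the three matrices $\xi$ have the form $P_{ij}+P_{kl}-I$, one for each splitting of $\{0,1,2,3\}$ into two pairs.

Set $\delta(i;jk)=\operatorname{trace}(P_{ij}P_{ik})-d_i$. This number is nonnegative, because both ranges contain $V_i$. With a suitable numbering,

$$\langle\xi_1,\xi_2\rangle=\delta(0;12)+\delta(1;03)+\delta(2;03)+\delta(3;12)\ge0 .$$

The sum $\sigma$ of the three inner products in (5) is the sum of all twelve numbers $\delta$.

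Fix a triple $\{i,j,k\}$, and let $\sigma_{ijk}=\delta(i;jk)+\delta(j;ik)+\delta(k;ij)$. The projection $Q_i=P_{ijk}-P_{jk}$ has rank $d_i$ and annihilates $V_j$ and $V_k$. Define $Q_j$ and $Q_k$ likewise. Expanding gives $\operatorname{trace}(Q_jQ_k)=\delta(i;jk)$. Hence $Z=P_{ijk}-Q_i-Q_j-Q_k$ satisfies $\|Z\|^2=2\sigma_{ijk}$. Since $P_jZP_i=P_jP_i$,

$$t_{ij}:=\operatorname{trace}(P_iP_j)=\|P_jP_i\|^2\le2\sigma_{ijk}.$$

Average this over the two triples containing $\{i,j\}$, and sum over the pairs. This gives $t:=\sum_{i<j}t_{ij}\le3\sigma$.

Finally,

$$P_{ij}+P_{kl}-I=(P_{ij}-P_i-P_j)+(P_{kl}-P_k-P_l)+\Big(\sum_hP_h-I\Big).$$

The three terms have squared norms $2t_{ij}$, $2t_{kl}$ and $2t$, so their sum has squared norm at most $6(t_{ij}+t_{kl}+t)$. Summing over the three splittings bounds the left side of (5) by $24t\le72\sigma$. $\square$

We shall arrange many such triples along an expander. The proof of the next lemma is in the appendix.

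LEMMA 3.4. *Given a rational $\lambda>0$, one can compute a power $q$ of 2, a multiple $n$ of 4, and the law of a random triple $(N,N',N'')$ of elements of*

$$\mathcal X=\{N\in\mathbb F_q^{n\times n}:\ \operatorname{rank}N=2,\ N^2=0\}$$

*with the following properties. The law is invariant under permutations of the triple and has uniform marginals. The three matrices sum to zero, and the product of any two is zero. Every map $F$ from $\mathcal X$ to a Euclidean space satisfies*

$$\mathbb E\langle F(N),F(N')\rangle\le\|\mathbb EF(N)\|^2+\lambda\,\mathbb E\|F(N)\|^2. \tag{6}$$

We call the triples of positive probability *triangles*. Fix $v\ge1$ and take $\lambda=1/(144(v+1))$. Introduce generators $t_{N,r}$, for $N\in\mathcal X$ and $0\le r\le v$. For all triangles and all $r,r'$, impose

$$t_{N,r}^2=1,\qquad(t_{N,r}\,t_{N',r'})^2=1,\qquad t_{N,r}\,t_{N',r}\,t_{N'',r}=1. \tag{7}$$

PROPOSITION 3.5. (FROM RANK TO NORM) *Let $\Pi$ be a presentation on the generators $t_{N,r}$ whose relations include (7). Suppose that some real $d\times d$ matrices have rank defect $e$. Then for every $\eta>0$, some orthogonal $d\times d$ matrices satisfy every relation of $\Pi$ with squared error at most $C(e+\eta)$.*

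PROOF. Keep each matrix $U$ on $\ker(U^2-I)$, and redefine it as the identity on a complement. We obtain exact involutions $U_{N,r}$ with rank defect at most $Ce$. Use the basis of Lemma 3.2, and put

$$\xi_{N,r}=\xi(U_{N,r}),\qquad\mathcal E=\mathbb E_{N,r}\|\xi_{N,r}\|^2,\qquad F(N)=\mathbb E_r\,\xi_{N,r},$$

where the averages are uniform. By (6),

$$\mathbb E\langle F(N),F(N')\rangle\le\eta+\lambda\mathcal E. \tag{8}$$

For a lower bound, take a triangle and let $a=U_{N,r}$, $b=U_{N',r'}$. The commutator $ab-ba$ has rank at most $Ce$. It anticommutes with $a$ and with $b$, so its kernel is invariant under both. Redefining them as the identity on a complement gives commuting involutions $a',b'$ within rank $Ce$ of $a,b$. If $r=r'$, then $U_{N'',r}$ is also within rank $Ce$ of $a'b'$.

By (3) and the bound on the operator norm of $\xi$, these replacements change the inner products and squared norms of Lemma 3.3 by at most $Ce$. Use the first assertion of that lemma when $r\ne r'$. When $r=r'$, use (5) and the symmetry of the triangles. We obtain

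$$\mathbb E\langle F(N),F(N')\rangle\ge\frac{\mathcal E}{72(v+1)}-Ce=2\lambda\mathcal E-Ce .$$

With (8), this gives $\mathcal E\le C(e+\eta)$. Hence $\|\xi_{N,r}\|^2\le C(e+\eta)$ for every generator.

Write each involution in polar form, $U=O|U|$ with $O$ orthogonal. Let $\tilde U$ be obtained from $U$ by replacing the singular values larger than 2 by 1. For all $\sigma\ge0$, we have $\min(1,|\sigma-1|)\le2|1-\sigma^2|/(1+\sigma^2)$. Therefore

$$\operatorname{rank}(U-\tilde U)+\|\tilde U-O\|^2\le4\|\xi(U)\|^2\le C(e+\eta).$$

Consider a relation $\omega=\pm1$. The matrix $\omega(\tilde U)\mp I$ has rank at most $C(e+\eta)$ and operator norm at most $C$, so its squared norm is at most $C(e+\eta)$. Telescoping gives the same bound for $\|\omega(\tilde U)-\omega(O)\|^2$. The matrices $O$ have the required property. $\square$

### 3.4 Undecidability of rank inequalities

THEOREM 3.6. *From a Turing machine one can compute $s$, a form $\Delta$ in $\varphi_0$ with integer coefficients, and an integer $C$ with the following properties. If the machine halts, then $\Delta=0<\varphi_0([s])$ for some pure instance. Otherwise, $\varphi_0([s])\le C\Delta$ for every pure instance.*

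PROOF. Take the system of Theorem 2.4, with $v$ variables. Split the $n$ coordinates into blocks of four. For each block, let $N^+\in\mathcal X$ equal $\begin{pmatrix}0&I_2\\0&0\end{pmatrix}$ on that block and zero elsewhere, and let $N^-$ be its transpose. For $1\le a\le v$, define the word

$$W_a=\prod_{\text{blocks}}(t_{N^+,a}\,t_{N^-,a}\,t_{N^+,a})(t_{N^+,0}\,t_{N^-,0}\,t_{N^+,0}).$$

Let $\Pi$ consist of (7), and of (2) with $W_a$ substituted for $X_a$. Let $\Delta$ be given by Lemma 3.1.

Suppose that the machine halts. Take $G$, $J$ and $g_a$ from Corollary 2.5(i), and put $g_0=1$. In the finite group $\Gamma=GL_n(\mathbb F_q[G])$, set $t_{N,r}=I+g_rN$. The relations (7) hold, because the characteristic is 2 and the matrices of a triangle have zero sum and zero products. If $g^2=1$, then

$$\begin{pmatrix}1&g\\0&1\end{pmatrix}\begin{pmatrix}1&0\\g&1\end{pmatrix}\begin{pmatrix}1&g\\0&1\end{pmatrix}=\begin{pmatrix}0&g\\g&0\end{pmatrix}.$$

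Hence $W_a=g_aI$. All the relations of $\Pi$ thus hold in $\Gamma$, with the central involution $JI$ in place of $-1$. In the real regular representation of $\Gamma$, the $(-1)$-eigenspace of $JI$ is nonzero and invariant. It carries an exact solution of $\Pi$, and Lemma 3.1(i) applies.

Suppose that the machine does not halt, and take any pure instance. Lemma 3.1(ii) and Proposition 3.5 give orthogonal $d\times d$ matrices $W_a(O)$ that satisfy (2) with squared error at most $C(\Delta+\eta)$. By Corollary 2.5(ii), $\varepsilon_0d\le C(\Delta+\eta)$ for every $\eta>0$. Hence $d\le C\Delta$, and $\varphi_0([s])\le C\Delta$. $\square$

**Remark** The inequality $\Delta\ge0$ is a direct consequence of the submodularity theorem of [3]. What is undecidable is whether it can be strengthened to $\Delta\ge\varphi_0([s])/C$.

**Remark** In the halting case, the solution can be written with signed permutation matrices. The observation matrices then have entries $0,\pm1$, with at most two nonzero entries per row. Moreover, a subspace arrangement in characteristic zero can be realized over $\mathbb C$, and hence over $\mathbb R$ with all ranks doubled. Theorem 3.6 therefore holds for subspaces over any field of characteristic zero.

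## 4. THE CRITERIA WITH $0<p<1$

For $p>0$ the criterion depends on angles, and a strategy can be extracted directly. For $A\succeq0$, write $\operatorname{ld}A=\log\det(I+A)$ and $\hat A=A(I+A)^{-1}$.

LEMMA 4.1. *For positive semidefinite matrices $A,B,A_1,\dots,A_k$ and $\rho=\sum_aA_a$,*

$$\operatorname{ld}A+\operatorname{ld}B-\operatorname{ld}(A+B)\ge\operatorname{trace}\hat A\hat B, \tag{9}$$

$$\operatorname{ld}\tfrac{A+B}2-\tfrac12\operatorname{ld}A-\tfrac12\operatorname{ld}B\ge\tfrac18\|\hat A-\hat B\|^2, \tag{10}$$

$$\Big\|\sum_a\hat A_a-\hat\rho\Big\|^2\le\sum_{a\ne b}\operatorname{trace}\hat A_a\hat A_b. \tag{11}$$

PROOF. Since $I+A+B=(I+A)(I-\hat A\hat B)(I+B)$, the left side of (9) equals $-\log\det(I-\hat A\hat B)$. The eigenvalues of $\hat A\hat B$ lie in $[0,1)$, and (9) follows.

Let $X=(I+A)^{-1}$, $Y=(I+B)^{-1}$, $Z=(X+Y)/2\preceq I$ and $H=Z^{-1/2}(X-Y)Z^{-1/2}/2$. The left side of (10) equals

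$$\log\det Z-\tfrac12\log\det(XY)=-\tfrac12\log\det(I-H^2)\ge\tfrac12\|H\|^2 .$$

As $\|\hat A-\hat B\|=\|X-Y\|\le2\|H\|$, we obtain (10).

For (11), let $W$ have $k+1$ block rows and $k$ block columns. Its column $a$ has $(I+A_a)^{-1/2}$ in row $a$, $\hat A_a^{1/2}$ in the last row, and zero elsewhere. The matrix $W$ is injective, and its range is the graph of $[A_1^{1/2},\dots,A_k^{1/2}]$.

The orthogonal projection $P$ on this graph has last diagonal block $\hat\rho$, whereas the last diagonal block of $WW^T$ is $\sum_a\hat A_a$. Finally, $\|WW^T-P\|^2=\|W^TW-I\|^2$, which is the right side of (11). $\square$

THEOREM 4.2. *For rational $p\in(0,1)$, Theorem 3.6 holds with $\varphi_p$ in place of $\varphi_0$, with the coefficients of $\Delta$ in $\mathbb Z+2^{p-1}\mathbb Z$.*

PROOF. Take the game of Theorem 2.3, with one interface for each pair $(x,a)$. Put $\rho_x=\sum_aM_{xa}$ and $\psi(A)=\operatorname{trace}A^p$. Define

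$$\Delta=2^p\sum_{x\ne y}\Big[\psi\big(\tfrac{\rho_x+\rho_y}2\big)-\tfrac12\psi(\rho_x)-\tfrac12\psi(\rho_y)\Big]+\sum_{\text{conflicts}}\big[\psi(M_{xa})+\psi(M_{yb})-\psi(M_{xa}+M_{yb})\big].$$

By homogeneity, $\Delta$ is a form with the stated coefficients. If the machine halts, the projections $P_{xa}$, viewed as real matrices of twice the size, give $\Delta=0<\varphi_p([s])$.

Suppose that it does not halt, and that $\Delta<\delta\,\psi(\rho_z)$ for some question $z$ and some $\delta>0$. For positive constants $c_p,c_p'$ and all $t\ge0$,

$$t^p=c_p\int_0^\infty\log(1+t/\mu)\,\mu^{p-1}d\mu=c_p'\int_0^\infty\Big(\frac t{\mu+t}\Big)^2\mu^{p-1}d\mu .$$

Compare the integrands, and divide all the matrices by a suitable $\mu$. We may then assume that the expression $\Delta$, with $\operatorname{ld}$ in place of $\psi$, is less than $C\delta\|T\|^2$, where $T=\hat\rho_z$. All its brackets are nonnegative, so $T\ne0$.

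Let $T_x=\sum_a\hat M_{xa}$. By Lemma 4.1,

$$\operatorname{trace}\hat M_{xa}\hat M_{yb}\le C\delta\|T\|^2\ \text{ for all conflicts},\qquad\|T_x-T\|^2\le C\delta\|T\|^2\ \text{ for all }x.$$

Define $E_{xa}=T_x^{-1/2}\hat M_{xa}T_x^{-1/2}$ on the range of $T_x$, and add the projection on $\ker T_x$ to one of these matrices. Let the players share the vector whose coefficient matrix is $T/\|T\|$. The answers $(a,b)$ have probability $\|E_{xa}^{1/2}TE_{yb}^{1/2}\|^2/\|T\|^2$.

Use an eigenbasis of $T_x$ for the rows and one of $T_y$ for the columns. The inequality $|\sqrt{\alpha\beta}-\alpha|\le|\alpha-\beta|$ then gives $\|T_x^{1/2}T_y^{1/2}-T_x\|\le\|T_x-T_y\|$. Hence $\|T_x^{1/2}T_y^{1/2}-T\|^2\le C\delta\|T\|^2$. Moreover,

$$\|E_{xa}^{1/2}T_x^{1/2}T_y^{1/2}E_{yb}^{1/2}\|^2=\operatorname{trace}\hat M_{xa}\hat M_{yb}.$$

The strategy is therefore rejected with probability at most $C\delta$. This is impossible if $C\delta<1/2$. Thus $\psi(\rho_z)\le C\Delta$ for all $z$, and $\varphi_p([s])\le\sum_z\psi(\rho_z)\le C\Delta$. $\square$

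## 5. AMPLIFICATION OF THE GAP

### 5.1 Tensor powers

Write the form of Theorem 3.6 or 4.2 as $\Delta=R-L$, with nonnegative coefficients, and add $\varphi_p([s])$ to both $R$ and $L$. If the machine does not halt, then $R\le C\varphi_p([s])\le C(R-L)$.

Round the coefficients of $L$ up and those of $R$ down, with a small enough relative error. We obtain positive forms and a computable rational $\theta\in(0,1)$ such that:

- if the machine halts, $L\ge R>0$ for some pure instance;
- otherwise, $L\le\theta R$ for all pure instances.

We now apply the usual tensor power argument. On the set of interfaces $[s]^t$, define

$$L^{\otimes t}=\sum_{S_1,\dots,S_t}l_{S_1}\cdots l_{S_t}\,\varphi_p(S_1\times\dots\times S_t),$$

and define $R^{\otimes t}$ likewise.

LEMMA 5.1. *If $L\le\theta R$ for all pure instances of order at most $D$, then $L^{\otimes t}\le\theta^tR^{\otimes t}$ for all pure instances of order at most $D$. If $L\ge R>0$ for some pure instance, then $L^{\otimes t}\ge R^{\otimes t}>0$ for some pure instance.*

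PROOF. Fix all the sets except $S_i$. Summing the matrices over the fixed sets gives a pure instance with $s$ interfaces and the same order. We may thus replace the factors $L$ by $\theta R$ one at a time.

For the second assertion, take the Kronecker products $M_{k_1}\otimes\dots\otimes M_{k_t}$. They satisfy $\varphi_p(S_1\times\dots\times S_t)=\prod_i\varphi_p(S_i)$. $\square$

### 5.2 Proofs of the main theorems

PROOF OF THEOREM 2.1. Choose $t$ with $K\theta^t<1$, and let $c$ be the sum of the coefficients of $L^{\otimes t}$. Consider the inequality

$$L^{\otimes t}\le\theta^tR^{\otimes t}+c\,\varphi_p(\emptyset).$$

If the machine halts, a pure instance violates it by a factor larger than $K$. Otherwise it holds for all pure instances. It then holds for all instances, because adding $M_0$ increases each value of $\varphi_p$ by an amount between 0 and $\operatorname{trace}M_0^p$. An algorithm separating the two cases would solve the halting problem. $\square$

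PROOF OF THEOREM 2.2. Suppose that the surrogates exist whenever the number of interfaces is at least $s_0$. Given a machine, search for $t$ with $s^t\ge s_0$ and $K(s^t)\theta^t<1$. The search ends, because $K(s)=s^{o(1)}$.

If the machine halts, take the instance given by the second part of Lemma 5.1, and a surrogate $g$ for it. Since $g(\emptyset)=0$, the instances that contribute to $g$ are pure. Evaluating the forms at $g$ gives

$$L^{\otimes t}(g)\ge R^{\otimes t}(g)/K(s^t)>\theta^tR^{\otimes t}(g).$$

By linearity and the first part of Lemma 5.1, some pure instance of order at most $D(s^t)$ has $L>\theta R$. If the machine does not halt, there is no such instance.

For rational $p$, the map $M\mapsto\operatorname{trace}M^p$ is semialgebraic in each order. The existence of such an instance is therefore decidable, by Tarski's theorem on the first-order theory of the reals. This solves the halting problem, a contradiction. $\square$

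**Remark** For fixed $s$ and $K>1$, some finite block size does suffice for all pure instances. Otherwise, take a sequence of instances whose required block sizes tend to infinity. Pass to a subsequence in which the zero interfaces are fixed and all ratios of nonzero values of $\varphi_p$ converge in $[0,\infty]$. Group the nonzero interfaces into classes of comparable value.

By monotonicity and subadditivity, $\varphi_p(S)$ is asymptotic to the sum of its values on the intersections of $S$ with the classes. On each class, all sufficiently late instances are within a factor arbitrarily close to 1 of a multiple of one fixed instance. This gives surrogates of bounded block size, a contradiction. The best block size is thus finite, but has no computable upper bound.

## 6. CONCLUSIONS AND PERSPECTIVES

For rational $p\in[0,1)$ and arbitrary observation matrices, the submodularity theorem of [3] cannot be completed into an effective list of the linear inequalities satisfied by $\varphi_p$, even up to a constant factor. Nor can the order of the matrices be reduced to a computable function of the number of interfaces. The exclusion of $p=1$ is necessary, since $\varphi_1$ is affine in the design.

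Three questions remain open here. Our proof for the rank uses an inner product, and says nothing in positive characteristic. Theorem 2.2 does not cover factors $s^c$ with a fixed $c\in(0,1)$. Finally, the observation matrices generated by a particular routing policy may form a class whose inequalities can be described.

## 7. REFERENCES

[1] J. Acevedo, G. Blekherman, S. Debus, and C. Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

[2] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[3] M. Bouhtou, S. Gaubert, and G. Sagnol. Optimizing the deployment of Netflow to infer traffic matrices in large networks.

[4] R. Cleve and R. Mittal. Characterization of binary constraint system games. In *ICALP*, 2014.

[5] R. Dougherty, C. Freiling, and K. Zeger. Linear rank inequalities on five or more variables. arXiv:0910.0284.

[6] Z. Dvir and G. Hu. Sylvester–Gallai for arrangements of subspaces. *Discrete Comput. Geom.*, 56, 2016.

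[7] M. Ershov and A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Invent. Math.*, 179, 2010.

[8] L. Golowich. From Grassmannian to simplicial high-dimensional expanders. In *FOCS*, 2023.

[9] A. W. Ingleton. Representation of matroids. In *Combinatorial Mathematics and its Applications*. Academic Press, 1971.

[10] H. Izeki and S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geom. Dedicata*, 114, 2005.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383.

[12] R. Kinser. New inequalities for subspace arrangements. *J. Combin. Theory Ser. A*, 118, 2011.

[13] L. Kühne and G. Yashfe. Representability of matroids by c-arrangements is undecidable. *Israel J. Math.*, 252, 2022.

[14] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

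[15] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory*, 69, 2023.

[16] LIN-MIP\* = RE. Preprint, arXiv:2612.47621.

[17] A. I. Malcev. On isomorphic matrix representations of infinite groups. *Mat. Sbornik*, 8, 1940.

[18] A. Naor, G. Pisier, and G. Schechtman. Impossibility of dimension reduction in the nuclear norm. In *SODA*, 2018. arXiv:1710.08896.

[19] O. Regev and T. Vidick. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480.

[20] G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental design. arXiv:1007.4152.

[21] W. Slofstra and T. Vidick. Entanglement in non-local games and the hyperlinear profile of groups. *Ann. Henri Poincaré*, 19, 2018.

[22] A. Żuk. Property (T) and Kazhdan constants for discrete groups. *Geom. Funct. Anal.*, 13, 2003.

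## APPENDIX

### Proof of Lemma 3.4

Fix a power $q$ of 2 with $2/(q+1)<\lambda$. Below, $o(1)$ denotes an effectively bounded quantity that tends to zero as $n\to\infty$, independently of $F$.

Let $\mathcal Z=\mathbb F_q^n\times\mathbb F_q^n$. Let $\Omega_k$ be the set of tuples $(z_1,\dots,z_k)$, with $z_i=(x_i,y_i)\in\mathcal Z$, such that the $x_i$ are linearly independent, the $y_i$ are linearly independent, and $y_i^Tx_j=0$ for all $i,j$. For $k\le2$ and $n\ge6$, every element of $\Omega_k$ has exactly

$$(q^{n-k}-q^k)(q^{n-k-1}-q^k) \tag{12}$$

extensions to $\Omega_{k+1}$. The uniform law on $\Omega_3$ thus has uniform marginals on $\Omega_2$ and $\Omega_1$.

Take $(z_1,z_2,z_3)$ uniformly in $\Omega_3$, and set

$$N=x_1y_1^T+x_2y_2^T,\qquad N'=x_2y_2^T+x_3y_3^T,\qquad N''=x_3y_3^T+x_1y_1^T .$$

The symmetry of the law and the vanishing of the sum and products are immediate. Identify $\Omega_2$ with the pairs $(X,Y)$ of $n\times2$ matrices of rank 2 such that $Y^TX=0$. Every element of $\mathcal X$ is of the form $XY^T$, and its factorizations are the pairs $(Xg,Yg^{-T})$ with $g\in GL_2(\mathbb F_q)$. Hence $N$ is uniform on $\mathcal X$.

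We first establish a mixing property. Fix an element of $\Omega_k$, with $k\in\{0,1\}$, and let $\Lambda\subseteq\mathcal Z$ be the set of its extensions. Join $z,z'\in\Lambda$ if together they extend it to an element of $\Omega_{k+2}$. By (12), this graph is regular, of degree $(q^{-2k-3}+o(1))|\mathcal Z|$. For a nontrivial additive character $\chi$ of $\mathbb F_q$,

$$\mathbf 1[y^Tx'={y'}^Tx=0]=q^{-2}\sum_{\alpha,\beta\in\mathbb F_q}\chi(\alpha\,y^Tx'+\beta\,{y'}^Tx).$$

Equip $\mathcal Z$ with the uniform probability. By orthogonality of characters, each kernel with $(\alpha,\beta)\ne(0,0)$ has operator norm at most $q^{-n/2}$ on $L^2(\mathcal Z)$. The pairs excluded by linear dependence occupy at most $2q^{2-n}|\mathcal Z|$ entries in each row and column. They contribute an operator of norm at most $2q^{2-n}$.

The adjacency kernel on $\Lambda$ therefore differs from the constant $q^{-2}$ by an operator of norm $o(1)$. It follows that the random walk on this graph has norm $o(1)$ on functions of mean zero.

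To prove (6), we may subtract the mean and assume $\mathbb EF=0$. Let $G(z)=\mathbb E[F(N)\mid z_2=z]$. Given $z_2$, the pair $(z_1,z_3)$ is a uniform edge of the graph above with $k=1$. Hence

$$\mathbb E\langle F(N),F(N')\rangle\le\mathbb E\|G\|^2+o(1)\,\mathbb E\|F\|^2. \tag{13}$$

Let $H(N)=\mathbb E[G(z_2)\mid N]$. Then

$$\mathbb E\|G\|^2=\mathbb E\langle F,H\rangle\le(\mathbb E\|F\|^2)^{1/2}(\mathbb E\|H\|^2)^{1/2}. \tag{14}$$

We have $H(XY^T)=\mathbb E_{a,b}\,G(Xa,Yb)$, where $a$ and $b$ are the second columns of $g$ and $g^{-T}$ for a uniform $g\in GL_2(\mathbb F_q)$. With an independent copy $(a',b')$, and $(X,Y)$ uniform in $\Omega_2$,

$$\mathbb E\|H\|^2=\mathbb E\big\langle G(Xa,Yb),\,G(Xa',Yb')\big\rangle .$$

Condition on $a,b,a',b'$. Both arguments of $G$ are uniform on $\Omega_1$, so the conditional expectation is at most $\mathbb E\|G\|^2$.

With probability at least $1-2/(q+1)$, both matrices $[a,a']$ and $[b,b']$ are invertible. The two arguments then form a uniform element of $\Omega_2$. As $G$ has mean zero, the mixing property with $k=0$ bounds the conditional expectation by $o(1)\,\mathbb E\|G\|^2$. Therefore

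$$\mathbb E\|H\|^2\le\Big(\frac2{q+1}+o(1)\Big)\mathbb E\|G\|^2 .$$

By (14), $\mathbb E\|G\|^2\le\big(\frac2{q+1}+o(1)\big)\mathbb E\|F\|^2$. Inserting this in (13) proves (6) for every sufficiently large multiple $n$ of 4. $\square$
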